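# On local algorithms for maximum weighted independent set problem: rounds versus performance ratio

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Maximum Weighted Independent Set (MWIS) asks for a heaviest set of pairwise nonadjacent vertices. For a fixed degree bound $\Delta$, semidefinite programming approximates the unweighted problem within $\Delta/\log^2\Delta$, up to powers of $\log\log\Delta$ [4]. Under the Unique Games Conjecture, a ratio of order $\Delta/\log^2\Delta$ cannot be beaten [3].

Greedy methods use much less information. Halldórsson and Radhakrishnan [10] proved the ratio $(\Delta+2)/3$ for the minimum degree rule on unweighted graphs. Sakai, Togasaki and Yamazaki [17] gave weighted greedy rules attaining the Turán-type bound $\sum_v W(v)/(d(v)+1)$, and parallelized them by selecting distant vertices simultaneously. Their work suggests a basic question: how good can a solution be if all vertices decide in parallel, after $r$ rounds of communication with their neighbors?

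Boppana, Halldórsson and Rawitz [6] showed that one round gives a ratio of about $0.53\Delta$ and cannot beat $(\Delta+1)/2$. They asked what further rounds can do. The distributed algorithms of [5, 9, 12] also have ratios linear in $\Delta$ on general graphs. Two results indicate that more is possible. Alon [1] showed that the best ratio for estimating the unweighted independence number in constant time lies between $\Omega(\Delta/\log\Delta)$ and $O(\Delta\log\log\Delta/\log\Delta)$. Khoury and Schild [13] showed that, on regular triangle-free graphs, two rounds beat the Turán bound by a factor $\Omega(\log^*\Delta)$.

In this paper, we answer the question for randomized algorithms, measured by the expected weight of their output. Message size and local computation are unrestricted. The number of rounds may depend on $\Delta$, but not on the number of vertices or on the weights. We prove the following.

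- For all $r$ and $\Delta$, an explicit formula gives the best ratio on general weighted graphs, up to constant factors in the ratio and in $r$. In particular, $\Theta(\log\Delta/\log\log\Delta)$ rounds are necessary and sufficient for the ratio $O(\Delta/\log\Delta)$.
- For fixed $r$, the best ratio on triangle-free graphs is $\Theta(\Delta/(\log^*\Delta)^{r-1})$. Two more rounds achieve this ratio on all weighted graphs.
- The best ratio over all $r$ is $(\frac12+o(1))\Delta/\ln\Delta$. For fixed $\varepsilon$ and large $\Delta$, the constant $\frac12+\varepsilon$ is reached in $O(\log^2\Delta)$ rounds.

Section 2 fixes the model, and section 3 states the known and the new bounds. Section 4 proves the lower bound. Section 5 gives the matching parallel algorithms, and section 6 gives a parallel greedy algorithm with the optimal constant.

## 2 Definitions

Let $G=(V,E,W)$ be a finite simple graph with positive vertex weights and maximum degree at most $\Delta$, where $\Delta\ge3$. We write $N(v)$ for the neighborhood of $v$, $d(v)=|N(v)|$, $N^+(v)=N(v)\cup\{v\}$, and $W(S)=\sum_{v\in S}W(v)$. The largest weight of an independent set is $\alpha(G)$.

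In an *$r$-round algorithm*, each vertex initially knows $\Delta$, its weight, and a private label uniform in $[0,1]$. The labels are independent, and they supply both identifiers and random bits. In each round, every vertex sends all it knows to all its neighbors. After $r$ rounds it decides, by a measurable rule common to all vertices, whether to join the output $I$. The set $I$ must be independent almost surely. This is the randomized LOCAL model.

For such an algorithm $A$, let $A(G)=\mathbf E[W(I)]$. Its *performance ratio* is $\rho_A=\sup_G\alpha(G)/A(G)$. Let $\rho(r,\Delta)$ be the infimum of $\rho_A$ over $r$-round algorithms. Let $\rho_{\rm tf}(r,\Delta)\le\rho(r,\Delta)$ be the same quantity for triangle-free inputs.

Write $\ln^{(i)}$ for the $i$-fold logarithm, and put $L_i=\ln^{(i)}\Delta$, so that $L_0=\Delta$. Let $\log^*\Delta$ be the least $i$ with $L_i\le1$. For $r\ge1$, call $i$ *admissible* if $i=0$ or $L_i\ge3r$, and define

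$$\Lambda(r,\Delta)=\min_{i\text{ admissible}}\binom{r-1+i}{i}L_{i+1}.$$

Thus $1<\Lambda\le\ln\Delta$. The largest admissible $i$ has $L_{i+1}<3r$ and $i+1\le\log^*\Delta$. Hence

$$\Lambda(r,\Delta)\le3r(\log^*\Delta)^{r-1}.\tag{1}$$

Implicit constants are absolute unless a parameter is said to be fixed. We do not optimize them.

## 3 Local algorithms and extension of Turán's theorem

### 3.1 Known results

Given $S\subseteq V$, let every vertex of $S$ draw a fresh random number, and select those vertices whose number is smaller than the numbers of all their neighbors in $S$. We call this one-round rule *RANK*. It selects $v\in S$ with probability $1/(1+|N(v)\cap S|)$, which gives the weighted Turán bound (see [6, 17]).

**Theorem 3.1** *With $S=V$, RANK outputs an independent set of expected weight $\sum_v W(v)/(d(v)+1)$. Hence $\rho(1,\Delta)\le\Delta+1$.*

Now label the infinite $\Delta$-regular tree at random. A random independent set $I$ of this tree is *$r$-local* if the membership of each vertex is the same measurable, isomorphism-invariant function of its labeled ball of radius $r$. Its *density* is $\Pr[v\in I]$. Let $p^*(r,\Delta)$ be the supremum of these densities.

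There is a $\Delta$-regular bipartite graph of girth greater than $2r+2$. On this graph with unit weights, an $r$-round algorithm behaves around each edge as it does on the tree, while half of the vertices form an independent set. Therefore

$$\rho_{\rm tf}(r,\Delta)\ge\frac1{2p^*(r,\Delta)}.\tag{2}$$

**Theorem 3.2** (Rahman and Virág [16]) *As $\Delta\to\infty$, we have $\sup_r p^*(r,\Delta)\le(1+o(1))\ln\Delta/\Delta$.*

### 3.2 New bounds

**Theorem 3.3** *There is an absolute integer constant $C$ such that, for all $r\ge1$ and $\Delta\ge3$,*

$$\rho(r,\Delta)\ge\rho_{\rm tf}(r,\Delta)\ge\frac{\Delta}{C\Lambda(r,\Delta)}\qquad\text{and}\qquad\rho(Cr,\Delta)\le\frac{C\Delta}{\Lambda(r,\Delta)}.$$

**Theorem 3.4** *For fixed $r\ge1$,*

$$\rho_{\rm tf}(r,\Delta)=\Theta\!\left(\frac{\Delta}{(\log^*\Delta)^{r-1}}\right)\qquad\text{and}\qquad\rho(r+2,\Delta)=O\!\left(\frac{\Delta}{(\log^*\Delta)^{r-1}}\right).$$

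**Theorem 3.5** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all sufficiently large $\Delta$,*

$$\rho(r,\Delta)\ge\Big(\frac12-\varepsilon\Big)\frac{\Delta}{\ln\Delta}\ \text{ for all }r,\qquad\rho(r,\Delta)\le\Big(\frac12+\varepsilon\Big)\frac{\Delta}{\ln\Delta}\ \text{ for }r\ge C_\varepsilon\ln^2\Delta.$$

The lower bound in Theorem 3.5 follows at once from (2) and Theorem 3.2. Its new part is the algorithm for all weighted graphs.

**Corollary 3.6** *For every sufficiently large fixed $K$, the least $r$ with $\rho(r,\Delta)\le K\Delta/\ln\Delta$ is $\Theta(\log\Delta/\log\log\Delta)$ as $\Delta\to\infty$.*

*Proof.* If $r\le L_1/3$, then $\Lambda\le rL_2$. If $r=\lceil L_1/L_2\rceil$ and $\Delta$ is large, no $i\ge2$ is admissible, so $\Lambda=L_1$. Apply Theorem 3.3. □

The next corollary closes the gap in [1] up to a constant factor.

**Corollary 3.7** *Let $\varepsilon>0$ and let $\Delta$ be sufficiently large. The independence number of an unweighted graph with maximum degree at most $\Delta$ and a known number $n$ of vertices can be estimated within a factor $(\frac12+\varepsilon)\Delta/\ln\Delta$, with probability at least $2/3$, using a number of neighbor queries independent of $n$.*

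*Proof.* Take an algorithm $A$ from Theorem 3.5, applied with $\varepsilon/2$. Then $\alpha(G)/\rho_A\le A(G)\le\alpha(G)$. The number $A(G)/n\ge1/(\rho_A(\Delta+1))$ is the probability that a random vertex is selected. A bounded number of independent simulations at random vertices estimates it to any fixed relative accuracy. □

We do not know whether the two extra rounds in Theorem 3.4 are needed, or how far the number of rounds in Theorem 3.5 can be reduced. The lower bounds do not cover sequential greedy rules, whose choices can propagate over unbounded distances.

## 4 A lower bound

We alternate between the view of a vertex and the view of an edge, as in round elimination [7], and measure the information revealed at each step.

For an $r$-local independent set $I$ of density $p>0$, let $\mathcal B_j(v)$ be the $\sigma$-field of the labels within distance $j$ of $v$. Put

$$f_j(v)=\Pr[v\in I\mid\mathcal B_j(v)],\qquad H_j=\mathbf E[\ln(1/f_j(v))\mid v\in I].$$

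Note that $H_r=0$. The next lemma says that information is of little use while the probabilities $f_j$ are small.

**Lemma 4.1** *Partition $\{0,\dots,r-1\}$ into consecutive nonempty intervals $K_\ell$ with first elements $t_\ell$. Suppose that $f_j(v)\le\theta_\ell$ almost surely for $j\in K_\ell$. If $\varepsilon_\ell>0$ and $\sum_\ell\varepsilon_\ell\le1/2$, then*

$$p\Delta\le8\sum_\ell\frac{\theta_\ell H_{t_\ell}}{\varepsilon_\ell^2}.$$

*Proof.* Fix an edge $uv$. Let $\mathcal V_j$ be the labels at distance exactly $j$ from $v$ on $v$'s side of this edge, and define $\mathcal U_j$ likewise for $u$. Let $\mathcal E_j$ be generated by all $\mathcal V_k,\mathcal U_k$ with $k<j$. Then $\mathcal B_j(v)$ is generated by $\mathcal E_j$ and $\mathcal V_j$, and $\mathcal E_{j+1}$ is generated by $\mathcal B_j(v)$ and $\mathcal U_j$. Put

$$a_j=\Pr[v\in I\mid\mathcal E_j],\qquad b_j=\Pr[u\in I\mid\mathcal E_j].$$

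We have $a_0=b_0=p$. Given $\mathcal E_r$, the events $v\in I$ and $u\in I$ are independent and disjoint. Hence $a_rb_r=0$.

The labels at distance $j+1$ from $v$ form $\Delta$ independent blocks, one for each neighbor, and $\mathcal U_j$ is one of them. Given $\mathcal B_j(v)$ and $v\in I$, the blocks have joint density $f_{j+1}(v)/f_j(v)$, and $\mathcal U_j$ has density $a_{j+1}/f_j(v)$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. By symmetry among the neighbors,

$$\Delta\,\mathbf E\Big[a_{j+1}\ln\frac{a_{j+1}}{f_j(v)}\Big]\le\mathbf E\Big[f_{j+1}(v)\ln\frac{f_{j+1}(v)}{f_j(v)}\Big]=p(H_j-H_{j+1}).\tag{3}$$

With the convention $0/0=1$, define

$$X_j=\prod_{k<j}\frac{f_k(v)}{a_k},\quad R_j=\prod_{k<j}\frac{a_{k+1}}{f_k(v)},\quad Y_j=\prod_{k<j}\frac{f_k(u)}{b_k},\quad R'_j=\prod_{k<j}\frac{b_{k+1}}{f_k(u)}.$$

Then $a_j=pX_jR_j$ and $b_j=pY_jR'_j$. Given $\mathcal E_j$, the ratios $f_j(v)/a_j$ and $f_j(u)/b_j$ are independent with mean 1. So $X_j$, $Y_j$ and $X_jY_j$ are $(\mathcal E_j)$-martingales of mean 1. Let $\mathbf Q$ be the probability measure with density $X_r$. Since $X_jR_j=a_j/p$ is a martingale, $R_j$ is a $\mathbf Q$-martingale.

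Put $\beta_0=1$, and put $\beta_{j+1}=1-\sum_{\ell'\le\ell}\varepsilon_{\ell'}\ge1/2$ for $j\in K_\ell$. Let $\tau$ be the first $j$ with $\min(R_j,R'_j)<\beta_j$. As $a_rb_r=0$, we have $\tau\le r$ whenever $X_rY_r>0$. Hence $\mathbf E[X_\tau Y_\tau;\tau\le r]=1$.

If $\tau=j+1$ with $j\in K_\ell$, then $R'_j\ge1/2$. This gives $Y_j\le2b_j/p$, and so $Y_\tau\le2\theta_\ell/p$. Let $F_\ell$ be the event that $\tau-1\in K_\ell$ and $R_\tau<\beta_\tau$. By symmetry between $u$ and $v$,

$$1\le2\sum_\ell\mathbf E[X_\tau Y_\tau;F_\ell]\le\frac4p\sum_\ell\theta_\ell\,\mathbf Q(F_\ell).\tag{4}$$

It remains to bound $\mathbf Q(F_\ell)$. Write $t=t_\ell$, and let

$$\phi(y,z)=y\ln(y/z)-y+z=\int_y^z\frac{w-y}{w}\,dw\ge0,\qquad\phi(0,0)=0.$$

On $F_\ell$ we have $R_\tau<\beta_t-\varepsilon_\ell$ and $R_t\ge\beta_t$. Since $\beta_t\le1$, the integral gives $\phi(R_\tau,R_t)\ge\varepsilon_\ell^2/2$. By convexity, $\phi(R_j,R_t)$ is a $\mathbf Q$-submartingale for $j\ge t$. Using (3),

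$$\frac{\varepsilon_\ell^2}2\,\mathbf Q(F_\ell)\le\mathbf E_{\mathbf Q}[\phi(R_r,R_t)]=\frac1p\sum_{j=t}^{r-1}\mathbf E\Big[a_{j+1}\ln\frac{a_{j+1}}{f_j(v)}\Big]\le\frac{H_t}{\Delta}.$$

Substituting this into (4) proves the lemma. □

We now divide $I$ according to the times at which $f_j$ passes a sequence of thresholds.

**Theorem 4.2** $p^*(r,\Delta)=O(\Lambda(r,\Delta)/\Delta)$.

*Proof.* Let $I$ be $r$-local with density $p$, and fix an admissible $i$. We may assume $p\ge1/\Delta$.

The *level* of $v$ at time $j$ is the largest $\ell\in\{1,\dots,i\}$ with $\max_{k\le j}f_k(v)\ge L_\ell^{-2}$, or $0$ if there is none. The *type* of $v$ is the nondecreasing sequence $\sigma=(\sigma_0,\dots,\sigma_{r-1})$ of its levels. The vertices of $I$ of type $\sigma$ form an $r$-local independent set $I_\sigma$. Denote its density by $p_\sigma$ and its conditional probabilities by $f^\sigma_j$. We ignore types with $p_\sigma=0$.

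Put $\theta_\ell=L_{\ell+1}^{-2}$ for $\ell<i$, and $\theta_i=1$. We have $f_j^\sigma\le f_j$, and $f^\sigma_j=0$ unless the levels up to time $j$ agree with $\sigma$. Hence $f_j^\sigma\le\theta_\ell$ for $j\in K_\ell=\{j:\sigma_j=\ell\}$. Let $H_{\sigma,\ell}$ be the quantity $H_{\min K_\ell}$ of $I_\sigma$, or $0$ if $K_\ell$ is empty. Lemma 4.1 with $\varepsilon_\ell=2^{\ell-i-2}$ gives

$$p_\sigma\Delta\le128\sum_{\ell\le\sigma_{r-1}}4^{i-\ell}\theta_\ell H_{\sigma,\ell}.\tag{5}$$

We claim that, for each $\ell$,

$$\sum_\sigma p_\sigma H_{\sigma,\ell}\le p\,(i-\ell+2)L_{\ell+1}.\tag{6}$$

The left side is the expectation of $\sum_\sigma f^\sigma_{\min K_\ell}\ln(1/f^\sigma_{\min K_\ell})$, summed over the types that contain $\ell$. For given labels, let $t\le r-1$ be the first time at which the level of $v$ equals $\ell$. If there is no such time, the sum is zero. Otherwise only types agreeing with the actual levels up to time $t$ contribute. Such a type is determined by $|K_{\ell+1}|,\dots,|K_i|$, so there are at most $r^{i-\ell}$ of them. Their values $f^\sigma_t$ add up to $f_t$. By concavity, the sum is at most

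$$f_t\,(i-\ell)\ln r+f_t\ln(1/f_t).$$

As $t$ is a stopping time, $\mathbf E[f_t;\,t\text{ exists}]\le p$. If $\ell<i$, admissibility gives $\ln r\le L_{\ell+1}$. If $\ell\ge1$, then $f_t\ge L_\ell^{-2}$, so $\ln(1/f_t)\le2L_{\ell+1}$. If $\ell=0$, then $t=0$ and $\mathbf E[f_0\ln(1/f_0)]\le p\ln(1/p)\le pL_1$. This proves (6).

Multiply (5) by $2^{i-\sigma_{r-1}}p_\sigma$ and sum over $\sigma$. By (6),

$$\Delta\sum_\sigma2^{i-\sigma_{r-1}}p_\sigma^2\le128\,p\Big(2L_{i+1}+\sum_{\ell<i}\frac{8^{i-\ell}(i-\ell+2)}{L_{\ell+1}}\Big)=O(pL_{i+1}).$$

The inner sum is bounded because $L_{\ell+1}$ arises from $L_i\ge3$ by $i-\ell-1$ exponentiations. At most $\binom{r-1+i}{i}$ types have a given last entry, so $\sum_\sigma2^{\sigma_{r-1}-i}\le2\binom{r-1+i}{i}$. The Cauchy–Schwarz inequality now gives

$$p^2=\Big(\sum_\sigma p_\sigma\Big)^2=O\Big(\binom{r-1+i}{i}\frac{pL_{i+1}}{\Delta}\Big).\qquad\square$$

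With (1) and (2), this proves the lower bounds in Theorems 3.3 and 3.4.

## 5 Parallel algorithms

### 5.1 Reweighting

The greedy framework *WMIN* of [17] selects a vertex and discards its neighbors. We compensate the surviving vertices by increasing their chances of later selection, and we use random independent subsets of neighborhoods to cancel the correlations caused by triangles. This device goes back to Johansson (see [4]). Related arguments for independent sets are due to Martinsson and Steiner [15], Martinsson [14], Dhawan (see [8]) and Davies [8].

Assume that each vertex $u$ holds the distribution of a random independent set $J_u\subseteq N(u)$, called its *splitter*, with $y_{uv}=\Pr[v\in J_u]>0$ for all $v\in N(u)$. Splitters are chosen in section 5.4. Put

$$c_{uv}=1+\ln(1/y_{uv}),\qquad c_S(v)=\sum_{u\in N(v)\cap S}c_{uv}.$$

In a triangle-free graph we can take $J_u=N(u)$, so that $c_{uv}=1$.

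For $S\subseteq V$ and $0<a\le1/3$, the one-round operation *FIRE*$(S,a)$ is as follows. Each $u\in S$ independently takes one of three actions, which assigns a multiplier $m_{uv}$ to each neighbor $v$.

- With probability $a$ it *fires*, and $m_{uv}=0$.
- With probability $a$ it draws $J_u$, and $m_{uv}=\mathbf 1[v\in J_u]/((1-a)y_{uv})$.
- With probability $1-2a$ it is idle, and $m_{uv}=1/(1-a)$.

Each vertex $v$ then computes $M_v=\prod_{u\in N(v)\cap S}m_{uv}$. This number lies in $\{0\}\cup[1,\infty)$, is independent of the action of $v$, and vanishes if a neighbor of $v$ fires.

**Lemma 5.1** *We have $\mathbf E[M_v]=1$ and $\mathbf E[M_v\ln M_v]\le\frac32a\,c_S(v)$. For every edge $vv'$, we have $\mathbf E[M_vM_{v'}]\le1$.*

*Proof.* Direct computation gives $\mathbf E[m_{uv}]=1$ and

$$\mathbf E[m_{uv}\ln m_{uv}]=\ln\frac1{1-a}+\frac a{1-a}\ln\frac1{y_{uv}}\le\frac32a\,c_{uv}.$$

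If $v,v'\in N(u)$ are adjacent, they are never both in $J_u$. So $\mathbf E[m_{uv}m_{uv'}]=(1-2a)/(1-a)^2\le1$. The claims follow by independence over $u$. □

For a random variable $M\in\{0\}\cup[1,\infty)$ and $z>1$, we will use the inequality

$$\mathbf E[M;M>z]\le\mathbf E[M\ln M]/\ln z.\tag{7}$$

Call a random set $S'$ *$q$-sparse* if $\Pr[v\in S']\le q$ for every vertex $v$ and $\Pr[u,v\in S']\le q^2$ for every edge $uv$.

A *$(D,g,b)$-procedure* is a local algorithm which, for any splitters and any input set $S\subseteq V$, outputs an independent set $I\subseteq S$ such that every $v\in S$ satisfies

$$\frac gD\,\kappa^{-b}\le\Pr[v\in I]\le\frac gD,\qquad\text{where }\kappa=2+\frac{c_S(v)}D.\tag{8}$$

We call $g$ its *gain*. For example, *RANK* is a one-round $(1,1,1)$-procedure. Every call of a procedure uses fresh random bits. Below, $\kappa$ is always as in (8).

**Lemma 5.2** *Run a $(qD,g,b)$-procedure on a $q$-sparse set $S'\subseteq S$. Then $\Pr[v\in I]\le g/D$. If $\Pr[v\in S']\ge q/2$, then $\Pr[v\in I]\ge(g/D)\kappa^{-2b-1}$.*

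*Proof.* The upper bound is immediate. For the lower bound, sparseness gives

$$\mathbf E\Big[2+\frac{c_{S'}(v)}{qD}\;\Big|\;v\in S'\Big]\le2+\frac{2c_S(v)}D\le2\kappa.$$

By Jensen's inequality, $\Pr[v\in I]\ge\frac q2\cdot\frac g{qD}(2\kappa)^{-b}$. Now use $\kappa\ge2$. □

### 5.2 Branching

The next algorithm produces many subproblems with no edges between them. Its case $s=1$ is a variant of the first round of the algorithm of Khoury and Schild [13].

Let $s,i\ge1$ be integers, and let $D$ satisfy

$$\ln^{(i)}D\ge(2s+2)^9.\tag{9}$$

Put $D_0=D$ and $D_\ell=(\ln^{(\ell)}D)^{1/3}$ for $1\le\ell\le i$. Then $D_i\ge8(s+1)^3$. For $\ell<i$ we have $\ln D_\ell\ge D_{\ell+1}^3/3\ge D_{\ell+1}^2$, and in particular $D_\ell\ge(s+1)D_{\ell+1}$.

```
Algorithm BRANCH(S', q', l, k)
  INPUT  : A set S', its nominal density q', a level l, a number k of rounds.
  OUTPUT : A family of subsets of S'.

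  begin
      if l = i then output S' and return;
      a := D_{l+1}/(q'D);  z := D_l^{1/(2s)};
      Run FIRE(S', a), and let F be the set of vertices that fire;
      do in parallel
          BRANCH(F, aq', l+1, k);
          if k > 0 then
              Put each v in S' - F with M_v <= z into S'',
                  independently with probability M_v/z;
              BRANCH(S'', q'/z, l, k-1);
      od
  end.
```

**Lemma 5.3** *Assume (9), and put $q=D_i/D$ and $\nu=\binom{s+i}{i}$. In $s$ rounds, BRANCH$(S,1,0,s)$ outputs $\nu$ disjoint $q$-sparse subsets of $S$ with no edges between them. For each $v\in S$, at least $\nu/\kappa$ of these sets contain $v$ with probability at least $q/2$ each. All $\nu$ sets do so if $8s^2\kappa\le D_i$.*

*Proof.* Pascal's recurrence gives the number of outputs. Forming $F$ needs no communication, and forming $S''$ needs one round, so $s$ rounds suffice. The sets $F$ and $S''$ are disjoint and have no edges between them. The same therefore holds for any two outputs.

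At level $\ell$ we have $\sqrt{D_\ell}\le q'D\le D_\ell$. Hence $a\le D_{\ell+1}/\ln D_\ell\le1/D_{\ell+1}\le1/3$. By Lemma 5.1 and induction, each set $S'$ is $q'$-sparse. The outputs have $q'=q$.

Fix $v\in S$, and let $\delta(S')=1-\Pr[v\in S']/q'$. Then $\delta(S)=0$ and $\delta(F)=\delta(S')$. Sparseness gives $\mathbf E[c_{S'}(v);v\in S']\le q'^2\kappa D$. By Lemma 5.1 and (7),

$$\Pr[v\in S'']\ge\frac{1-a}z\Big(\Pr[v\in S']-\frac{3a\,q'^2\kappa D}{2\ln z}\Big).$$

Consequently

$$\delta(S'')\le\delta(S')+a+\frac{3s\kappa D_{\ell+1}}{\ln D_\ell}\le\delta(S')+\frac{4s\kappa}{D_{\ell+1}}.$$

Let $t$ be the number of indices $\ell\in\{1,\dots,i\}$ with $D_\ell<8s^2\kappa$. Consider the outputs reached by taking the second recursive call only at levels $\ell<i-t$. That call is taken at most $s$ times, so these outputs have $\delta\le1/2$. Their number is $\binom{s+i-t}{s}\ge\nu/(s+1)^t$. If $t=0$, they are all the outputs. If $t\ge1$, then $8s^2\kappa>D_{i-t+1}\ge8(s+1)^{t+2}$, and so $(s+1)^t\le\kappa$. □

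Running a procedure on all outputs in parallel and applying Lemma 5.2, we obtain the following.

**Corollary 5.4** *Assume (9). A $t$-round $(D_i,g,b)$-procedure yields an $(s+t)$-round $\big(D,\binom{s+i}{i}g,2b+2\big)$-procedure.*

### 5.3 An extension of *WMIN*

*BRANCH* discards the neighbors of every vertex of $F$, although few vertices of $F$ are selected in the end. The next algorithm waits for each subproblem to finish and discards only the neighbors of selected vertices.

Suppose that we have a $t$-round $(D',g,b)$-procedure with $g\ge1$. Let $D$ and the integer $s\ge1$ satisfy $D'\le\sqrt D$ and $sg\le\ln D$.

```
Algorithm RWMIN
  INPUT  : A set S of vertices.
  OUTPUT : An independent subset of S.

  begin
      I := empty set;  z := D/(sD');
      Each v in S sets P_v := 1 and draws j(v) uniformly from {1,...,s};
      for j := 1 to s do
          Put each v with j(v) = j and P_v <= z into S_j,
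              independently with probability P_v/z;
          Let I_j be the output of the given procedure on S_j;
          Run FIRE(I_j, 1/3), and add the vertices that fire to I;
          P_v := P_v M_v for all v in S;
      od
      Output I;
  end.
```

**Lemma 5.5** *Under these assumptions, RWMIN is an $s(t+1)$-round $(D,sg,2b+7)$-procedure.*

*Proof.* Each $I_j$ is independent, and the neighbors of a selected vertex have $P_v=0$ in all later phases. So $I$ is independent.

Put $q=D'/D=1/(sz)$. Given all the values $j(\cdot)$, Lemma 5.1 shows that $\mathbf E[P_v]=1$ and $\mathbf E[P_uP_v]\le1$ for edges $uv$, throughout the algorithm. Hence each $S_j$ is $q$-sparse, and $\Pr[v\in I]\le sg/D$ by Lemma 5.2.

Fix $v$ and condition on $j(v)$. By Lemma 5.1, phase $j$ increases $\mathbf E[P_v\ln P_v]$ by at most $\frac12\mathbf E[P_v\,c_{I_j}(v)]$, where $P_v$ is the value at the start of the phase. Given the state at that time, a neighbor $u$ enters $I_j$ with probability at most $\mathbf 1[j(u)=j]\,(P_u/z)(g/D')$. The increase is therefore at most

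$$\frac{g\,c_S(v)}{2szD'}\le\frac{g\kappa}2.$$

Also $z\ge\sqrt D/\ln D\ge D^{1/8}$. By (7), at the start of phase $j$,

$$\mathbf E[P_v;P_v>z\mid j(v)=j]\le\frac{4(j-1)g\kappa}{\ln D}\le\frac{4(j-1)\kappa}s.$$

Thus $\Pr[v\in S_j]\ge q/2$ for at least $s/(8\kappa)$ values of $j$. The sets $S_j$ are disjoint, so Lemma 5.2 gives

$$\Pr[v\in I]\ge\frac s{8\kappa}\cdot\frac13\cdot\frac gD\kappa^{-2b-1}\ge\frac{sg}D\kappa^{-2b-7}.\qquad\square$$

**Proposition 5.6** *For all $r\ge3$ and $\Delta\ge3$, there is an $O(r)$-round $(\Delta,g,b)$-procedure with $g=\Omega(\Lambda(r,\Delta))$ and $b=O(1)$.*

*Proof.* We compose at most four constructions, so the exponent $b$ stays bounded. First, Lemma 5.5 applied to *RANK* gives a $2s$-round $(D,s,9)$-procedure for every integer $1\le s\le\ln D$. Call it the basic procedure.

Next, for every $D\ge3$, we construct an $O(r)$-round procedure with parameter $D$ and gain

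$$\Omega(\min(\ln D,\ r\ln r)).\tag{10}$$

If $\ln D\le r$, or if $r$ is below a large absolute constant, use the basic procedure with $s=\min(\lfloor\ln D\rfloor,r)$. Otherwise put $D'=e^{r/2}\le\sqrt D$. Take the basic procedure with parameter $(r/2)^{1/3}$ and gain $\lfloor\frac13\ln(r/2)\rfloor$, and apply Corollary 5.4 with $i=1$ and $s=\lceil\ln r\rceil$. This gives an $O(\ln r)$-round procedure with parameter $D'$ and gain $g'=\Theta(\ln^2r)$. Lemma 5.5 with $s=\lfloor\min((\ln D)/g',\,r/\ln r)\rfloor\ge1$ now gives (10).

Finally, let $i$ be the largest index such that $i=0$ or $L_i\ge(2r+2)^9$. If $i=0$, use (10) with $D=\Delta$. Otherwise use (10) with $D=L_i^{1/3}$, and apply Corollary 5.4 with $s=r$. In both cases we get an $O(r)$-round procedure with parameter $\Delta$ and gain

$$g=\Omega\Big(\binom{r+i}{i}\min(L_{i+1},\ r\ln r)\Big).$$

The index $i$ is admissible, so $g=\Omega(\Lambda)$ if $L_{i+1}\le3r\ln r$. Otherwise $i+1$ is admissible, and $L_{i+2}\le9\ln(2r+2)$ by the choice of $i$. Then

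$$\Lambda\le\binom{r+i}{i+1}L_{i+2}\le9r\ln(2r+2)\binom{r+i}i=O(g).\qquad\square$$

### 5.4 Greedy choice of splitters

The weights enter through the splitters. Given $S\subseteq V$, each vertex $u$ partitions $N(u)\cap S$ greedily. It takes a heaviest independent subset $Z_1$, then a heaviest independent subset $Z_2$ of the remainder, and so on. Write $n_u(v)=k$ if $v\in Z_k$. For $K\ge1$, put

$$S[K]=\Big\{v\in S:\sum_{u\in N(v)}n_u(v)\le K\Delta\Big\}.$$

The partitions are known after two rounds, and $S[K]$ after three. The *$S$-distribution* of $u$ chooses $Z_k$ with probability $1/(k(k+1))$, and the empty set with the remaining probability.

**Lemma 5.7** *Every independent set $J$ satisfies $W(J\cap(S\setminus S[K]))\le W(S)/K$. If every splitter follows its $S$-distribution with probability at least $\pi$, then*

$$c_V(v)\le\Delta\big(2+2\ln K+\ln(1/\pi)\big)\qquad\text{for all }v\in S[K].$$

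*Proof.* The vertices of $J\cap S\cap N(u)$ with $n_u(v)\ge k$ formed a candidate for $Z_k$, so their weight is at most $W(Z_k)$. Summing over $k$ and $u$ gives

$$\sum_{v\in J\cap S}W(v)\sum_{u\in N(v)}n_u(v)\le\sum_uW(N(u)\cap S)\le\Delta W(S).$$

This proves the first claim. For the second, write $k=n_u(v)$. Since $\ln k\le\ln K+k/K-1$,

$$c_{uv}\le1+\ln(2k^2/\pi)\le\ln(1/\pi)+2\ln K+2k/K.$$

Sum this over $u\in N(v)$. □

The next lemma absorbs errors proportional to $W(V)$.

**Lemma 5.8** *Let $0<\varepsilon\le1/2$ and $r\ge1$. Every $r$-round algorithm $A'$ yields an $r$-round algorithm $A$ with*

$$A(G)\ge\max\Big((1-\varepsilon)A'(G),\ \frac{\varepsilon W(V)}{2\Delta}\Big).$$

*Proof.* Mark each vertex independently with probability $\varepsilon/\Delta$. Output the vertices that have no marked neighbor and are either marked or selected by $A'$. This set is independent. Each vertex has no marked neighbor with probability at least $1-\varepsilon$. □

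**Proposition 5.9** *Let $\Delta$ be sufficiently large, $h=\log^*\Delta$, $i=\lfloor h/2\rfloor$, $1\le s\le h$ and $\nu=\binom{s+i}{i}$. Then $\rho_{\rm tf}(s+1,\Delta)\le6\Delta/\nu$ and $\rho(s+3,\Delta)\le16\Delta/\nu$.*

*Proof.* Spend two rounds computing the $V$-distributions, and use them as splitters. Run *BRANCH* on $V$ with $D=\Delta$, and then run *RANK* on each output.

By Lemma 5.7, each $v\in V[\nu]$ has $\kappa\le4+2\ln\nu=O(h)$. Since $\log^*L_i\ge h/2$, the number $L_i$ exceeds any fixed power of $h$ for large $\Delta$. So (9) holds and $8s^2\kappa\le D_i$. By Lemma 5.3, every output $S'$ contains $v$ with probability at least $q/2$, where $q=D_i/\Delta$.

By sparseness, $\mathbf E[\,|N(v)\cap S'|\mid v\in S']\le2D_i$. By Jensen's inequality, $v$ is selected from $S'$ with probability at least $(q/2)/(1+2D_i)\ge1/(6\Delta)$. The expected weight is thus at least $\nu W(V[\nu])/(6\Delta)$. Apply Lemma 5.8 with $\varepsilon=1/2$. By Lemma 5.7, the resulting algorithm $A$ satisfies

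$$\alpha(G)\le W(V[\nu])+\frac{W(V)}\nu\le\frac{16\Delta}{\nu}A(G).$$

In a triangle-free graph, take $J_u=N(u)$ and omit the first two rounds. Then $\kappa\le3$ everywhere, so every vertex is selected with probability at least $\nu/(6\Delta)$. □

For fixed $s=r-1\ge1$ we have $\nu=\Theta((\log^*\Delta)^{r-1})$. Together with Theorem 3.1 for $r=1$, this completes the proof of Theorem 3.4.

*Proof of the upper bound in Theorem 3.3.* Since $\Lambda\le\ln\Delta$, Theorem 3.1 covers bounded $\Delta$. So we may assume that $h=\log^*\Delta$ is large.

If $r\le\sqrt h$, then $\Lambda\le h^r$ by (1). Proposition 5.9 with $s=3r$ has $\nu\ge(i/s)^s\ge(\sqrt h/7)^{3r}\ge h^r$, which suffices.

Now let $r>\sqrt h$. Put $K_t=2^{2^t}$, and let $T\ge1$ be the least integer with $K_T\ge\Lambda$. By (1) we have $\Lambda\le3r^{2r}$, so $T=O(\log r)$. In $3T$ rounds, compute

$$S_T=V,\qquad S_{t-1}=S_t[K_t]\quad(t=T,\dots,1).$$

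Let each splitter follow its $S_t$-distribution with probability $2^{-t}$ for $1\le t\le T$, and be empty otherwise. All $y_{uv}$ are positive because $S_T=V$. By Lemma 5.7, $2+c_V(v)/\Delta\le2^{t+2}$ for $v\in S_{t-1}$.

Run the procedure of Proposition 5.6 on $V$, and apply Lemma 5.8 with $\varepsilon=1/2$. The resulting $O(r)$-round algorithm $A$ satisfies

$$W(S_T)\le4\Delta A(G),\qquad W(S_t)\le2^{b(t+3)}\frac{2\Delta}gA(G)\quad(0\le t<T).$$

The series $\sum_t2^{bt}/K_t$ converges. Applying Lemma 5.7 to a maximum independent set at each step, we get

$$\alpha(G)\le W(S_0)+\sum_{t=1}^T\frac{W(S_t)}{K_t}=O\Big(\frac\Delta\Lambda\Big)A(G).\qquad\square$$

## 6 A parallel greedy algorithm with the optimal constant

In this section we prove the upper bound in Theorem 3.5. Fix $0<\varepsilon\le1/20$, let $\Delta$ be large in terms of $\varepsilon$, and write $L=\ln\Delta$.

Call $x\in[0,1]^V$ *locally feasible* if, for each $u$, some random independent subset of $N^+(u)$ contains each $v\in N^+(u)$ with probability exactly $x_v$. A relaxation of this kind is also used in [4]. Decreasing coordinates preserves local feasibility. We first find a good $x$ by the multiplicative weights method [2].

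**Lemma 6.1** *In $O(\varepsilon^{-3}L^2)$ rounds one can compute a locally feasible $x$, with every nonzero coordinate at least $\varepsilon^2/L$, such that*

$$\sum_vW(v)x_v\ge(1-\varepsilon)\alpha(G)-\frac{2\varepsilon^2W(V)}L.$$

*Proof.* Perform $T=\lceil\varepsilon^{-3}L\ln(\Delta+1)\rceil$ iterations. Let $k_{uv}$ count how often $u$ has chosen $v$ so far. In each iteration, $v$ divides $W(v)$ among the vertices $u\in N^+(v)$ in proportion to $(1-\varepsilon)^{k_{uv}}$. Each $u$ then chooses an independent subset of $N^+(u)$ that is heaviest for the shares it has received. At the end, put $x_v=\min_{u\in N^+(v)}k_{uv}/T$. This vector is locally feasible.

Let $\gamma_v(t)$ be the fraction of $W(v)$ sent in iteration $t$ to vertices that choose $v$. Each $u$ could choose the trace of one fixed maximum independent set, so $\sum_vW(v)\gamma_v(t)\ge\alpha(G)$. Iteration $t$ multiplies $\sum_{u\in N^+(v)}(1-\varepsilon)^{k_{uv}}$ by $1-\varepsilon\gamma_v(t)$. Hence

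$$(1-\varepsilon)^{Tx_v}\le(\Delta+1)\exp\Big(-\varepsilon\sum_t\gamma_v(t)\Big).$$

Since $-\ln(1-\varepsilon)\le\varepsilon/(1-\varepsilon)$, it follows that $x_v\ge\frac{1-\varepsilon}T\sum_t\gamma_v(t)-\varepsilon^2/L$. Multiply by $W(v)$ and sum. Setting the coordinates below $\varepsilon^2/L$ to zero loses at most a further $\varepsilon^2W(V)/L$. □

To round $x$, we work in the subgraph induced by the vertices with $x_v>0$. There $x_u<1$ whenever $u$ has a neighbor. For such $u$, let $J_u$ be the random independent subset of $N^+(u)$ conditioned on avoiding $u$. It contains $v\in N(u)$ with probability $y_{uv}=x_v/(1-x_u)$.

Let $\Sigma_u$ be the covariance matrix of $(\mathbf 1[v\in J_u]/y_{uv})_{v\in N(u)}$. Its entry for two adjacent vertices is $-1$. Its diagonal entries $\sigma_{uv}=1/y_{uv}-1$ satisfy

$$1+\frac{\sigma_{uv}}2=\frac{1+x_v-x_u}{2x_v}\le\frac{e^{x_v-x_u}}{2x_v}.\tag{11}$$

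This inequality is the source of the constant $1/2$. We replace the splitters by Gaussian noise that is negatively correlated along edges, in the spirit of Karger, Motwani and Sudan [11].

```
Algorithm GAUSS
  INPUT  : A vector x as in Lemma 6.1.
  OUTPUT : An independent set in G.

  begin
      δ := ε^4/(2L);  T := ceiling of L/(εδ);  I := empty set;
      p_v := δ exp(x_v)/Δ for all v with x_v > 0;
      for t := 0 to T-1 do
          Each u fires, independently with probability 1 - exp(-p_u);
          Each u independently draws a centered Gaussian vector
              (ξ_uv : v in N(u)) with covariance matrix p_u Σ_u;
          Add to I every vertex that fires while none of its neighbors does;
          m_uv := 0 if u fires, and exp(p_u + ξ_uv - p_u σ_uv/2) otherwise;
          Multiply each p_v by the product of m_uv over u in N(v);
      od
      Output I;
  end.
```

The algorithm takes $O(\varepsilon^{-5}L^2)$ rounds. Its output is independent, because the neighbors of a selected vertex fire neither in the same round nor later. The change of measure in the next proof follows an idea of Martinsson [14].

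**Theorem 6.2** *For fixed $0<\varepsilon\le1/20$ and sufficiently large $\Delta$, GAUSS selects each vertex $v$ with probability at least $(1-8\varepsilon)\,2x_vL/\Delta$.*

*Proof.* Let $p_v(t)$ be the value at the start of round $t$. Given the past, $\mathbf E[m_{uv}]=1$. For adjacent $v,v'\in N(u)$, we have

$$\mathbf E[m_{uv}m_{uv'}]=e^{-p_u}e^{2p_u}e^{-p_u}=1.$$

So $p_v(t)$ is a martingale, and so is $p_u(t)p_v(t)$ for every edge $uv$.

Fix $v$ with $x_v>0$, and let $\mathbf Q$ be the probability measure with density $p_v(T)/p_v(0)$. For $u\in N(v)$, the process $p_u(t)$ is a $\mathbf Q$-martingale. Put

$$B=\frac{\delta e^{x_v}}{2x_v}=\frac{\Delta p_v(0)}{2x_v},\qquad C_t=\varepsilon B+\sum_{u\in N(v)}p_u(t)\Big(1+\frac{\sigma_{uv}}2\Big),\qquad U_t=\sum_{k<t}C_k.$$

Then $C_t$ is a positive $\mathbf Q$-martingale, and $C_0\le(1+\varepsilon)B$ by (11). Since $\varepsilon^2/L\le x_v\le1$, we have $\delta\le B\le\varepsilon^2$.

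Put $\lambda=(1-3\varepsilon)L$. Let $\tau$ be the first $t$ with $U_t\ge\lambda$ or $C_t>B/\varepsilon$. As $C_t\ge\varepsilon\delta$, we have $\tau\le T$. Consider

$$Y_t=t+\frac{(\lambda-U_t)_+}{C_t},$$

where $y_+=\max(y,0)$. The value $U_{t+1}$ is determined at the start of round $t$. By Jensen's inequality, the conditional $\mathbf Q$-expectation of $Y_{t+1}$ is at least $t+1+(\lambda-U_t-C_t)_+/C_t\ge Y_t$. So $Y_t$ is a $\mathbf Q$-submartingale. We have $Y_0\ge(1-\varepsilon)\lambda/B$ and $Y_\tau\le\tau+\varepsilon\lambda/B$. Therefore

$$\mathbf E_{\mathbf Q}[\tau]\ge(1-2\varepsilon)\lambda/B\ge(1-5\varepsilon)L/B.\tag{12}$$

Next we show that $p_v$ stays small before time $\tau$. Under $\mathbf Q$, given the past, the choices of different vertices in a round remain independent, and those of $v$ keep their law. No neighbor $u$ of $v$ fires, and $\xi_{uv}$ is Gaussian with mean and variance both equal to $p_u\sigma_{uv}$. Thus

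$$\ln\frac{p_v(t)}{p_v(0)}\le U_t+Z_t,$$

where $Z_0=0$ and the increment $Z_{t+1}-Z_t$ is conditionally a centered Gaussian of variance at most $2C_t$. It follows that $\exp(\varepsilon Z_t-\varepsilon^2U_t)$ is a $\mathbf Q$-supermartingale. By the maximal inequality, except with $\mathbf Q$-probability at most $\Delta^{-\varepsilon^2}$, we have $Z_t\le\varepsilon U_t+\varepsilon L$ for all $t$. In that case, since $p_v(0)\le1/\Delta$, every $t<\tau$ satisfies

$$p_v(t)\le\Delta^{-1}e^{(1+\varepsilon)\lambda+\varepsilon L}\le\Delta^{-\varepsilon}.$$

Call round $t$ *good* if $t<\tau$, $p_v(t)\le\Delta^{-\varepsilon}$, and $v$ has not fired earlier. This is determined at the start of the round. The $\mathbf Q$-probability that $v$ fires in some round with $p_v(t)\le\Delta^{-\varepsilon}$ is at most $T\Delta^{-\varepsilon}$. So all rounds before $\tau$ are good, except with $\mathbf Q$-probability at most $\Delta^{-\varepsilon^2}+T\Delta^{-\varepsilon}=o(1/T)$. By (12) and $L/B\ge1$,

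$$\sum_{t<T}\mathbf Q(t\text{ is good})\ge(1-6\varepsilon)L/B.$$

Return to the original measure. In a good round, $\sum_{u\in N(v)}p_u(t)\le C_t\le B/\varepsilon\le\varepsilon$. So the conditional probability that $v$ fires for the first time and joins $I$ is at least $(1-e^{-p_v(t)})e^{-\varepsilon}\ge(1-2\varepsilon)p_v(t)$. These events are disjoint for different $t$. Hence

$$\begin{aligned}\Pr[v\in I]&\ge(1-2\varepsilon)\sum_{t<T}\mathbf E[p_v(t);\,t\text{ is good}]\\&=(1-2\varepsilon)\,p_v(0)\sum_{t<T}\mathbf Q(t\text{ is good})\ \ge\ (1-8\varepsilon)\frac{2x_vL}\Delta.\qquad\square\end{aligned}$$

*Proof of the upper bound in Theorem 3.5.* Compute $x$ by Lemma 6.1, run *GAUSS*, and apply Lemma 5.8 on the whole graph. The resulting algorithm $A$ takes $O(\varepsilon^{-5}L^2)$ rounds and satisfies $W(V)\le2\Delta A(G)/\varepsilon$. Therefore

$$A(G)\ge(1-9\varepsilon)\frac{2L}\Delta\sum_vW(v)x_v\ge(1-10\varepsilon)\frac{2L}\Delta\alpha(G)-8\varepsilon A(G).$$

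This gives $\rho_A\le\frac{1+8\varepsilon}{1-10\varepsilon}\cdot\frac{\Delta}{2\ln\Delta}$. Rescaling $\varepsilon$ completes the proof. □
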